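# PRIMAL-DUAL AFFINE SCALING WITH THE AHO AND MT DIRECTIONS CAN FAIL FOR EVERY STEP-SIZE RULE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Muramatsu and Vanderbei showed that primal-dual affine scaling for semidefinite programming can fail with the HKM and MT directions under a fixed-fraction step rule, and with the AHO direction in continuous time. We determine which of these failures can be repaired by choosing other step sizes, common to the primal and the dual. The three directions belong to an infinite-dimensional class whose defining equation is linear in the primal matrix. We prove that HKM is the only member that can always be repaired. For every other member, and every matrix order $n\ge2$, there are a one-constraint problem and an open set of initial points from which no sequence of step sizes closes the duality gap. The continuous trajectory does not close it either. For AHO, and for every Monteiro–Zhang direction other than HKM whose scaling is a continuous function of the dual matrix, there is such an example even if the centering parameters can also be chosen freely. Finally, on a fixed $2\times2$ problem, AHO affine scaling fails for all step sizes from points in every Frobenius neighborhood of the central path. All the problems have interior points and unique, strictly complementary optimal solutions.

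*Key words and phrases.* Semidefinite programming, primal-dual interior-point method, affine scaling, search direction, step size.

## 1. Introduction

Let $\mathcal S(n)$ be the space of real symmetric matrices of order $n\geq 2$, with inner product $C\bullet X=\operatorname{tr}(CX)$. We study the semidefinite programming (SDP) problem

$$\text{minimize } C\bullet X\quad\text{subject to } A_i\bullet X=b_i\ \ (i=1,\dots,m),\quad X\succeq0, \tag{1}$$

where the $A_i$ are linearly independent, together with its dual

$$\text{maximize } b^Tu\quad\text{subject to } Z+\sum_i u_iA_i=C,\quad Z\succeq0. \tag{2}$$

A feasible point is *interior* if $X,Z\succ0$, and its duality gap is $X\bullet Z$. Primal-dual methods move from an interior point along the solution of a system

$$A_i\bullet\Delta X=0,\qquad \Delta Z+\sum_i\Delta u_iA_i=0,\qquad \Delta X+\Gamma_Z(\Delta Z,X)=\nu Z^{-1}-X. \tag{3}$$

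The last equation is a linearization of $XZ=\nu I$, and the map $\Gamma$ determines the search direction. The choice $\nu=0$ gives *affine scaling*.

Vanderbei [19] found that discrete affine scaling can get stuck on the curved boundary of a semi-infinite linear program, and Muramatsu [13] proved that the primal method can fail for SDP. Muramatsu and Vanderbei [14] then treated primal-dual methods on a $2\times2$ example. With the HKM and MT directions, steps of a fixed fraction $\lambda$ of the way to the boundary fail there from a region of initial points, which shrinks away as $\lambda\to0$. With the AHO direction the continuous trajectory fails. With the Nesterov–Todd (NT) direction the method solves the example. For NT, suitably chosen steps also give polynomial complexity [4].

These results leave open whether the step rule or the direction is at fault. To settle this, we allow all step rules at once. A *run* is a finite or infinite sequence of interior points with

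$$(X^{k+1},u^{k+1},Z^{k+1})=(X^k,u^k,Z^k)+\alpha_k(\Delta X^k,\Delta u^k,\Delta Z^k),\qquad \alpha_k\ge0 .$$

The $\alpha_k$ are otherwise arbitrary, and may be chosen with knowledge of the optimal solution. A run must stop if (3) has no unique solution. A *trajectory* is a maximal forward integral curve of the direction, within the interior points where (3) has a unique solution.

A *trap* is a nonempty open set of interior points at which the direction exists, such that all runs and trajectories starting in it satisfy $X\bullet Z\ge\gamma$ for one constant $\gamma>0$.

We call a direction *$X$-linear* if $\Gamma_Z:\mathcal S(n)\times\mathcal S(n)\to\mathcal S(n)$ is bilinear, is a $C^1$ function of $Z\succ0$ that does not depend on the problem data, and satisfies

$$\Gamma_Z(Z,X)=X,\qquad Z\bullet\Gamma_Z(H,X)=H\bullet X. \tag{4}$$

These are properties of the componentwise expression $hx/z$ used in linear programming. Since $\Delta X\bullet\Delta Z=0$, the second identity shows that an affine-scaling step multiplies the gap by $1-\alpha$. Along a trajectory the gap is proportional to $e^{-t}$. Todd [16] compares many directions by properties of this kind.

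All three directions that fail in [14] are $X$-linear, as we now check. The NT direction is not.

**1.1. The HKM Direction.** This direction [5, 6, 8], called HRVW/KSH/M in [14], is given by

$$\Gamma_Z(H,X)=\tfrac12\,(Z^{-1}HX+XHZ^{-1}).$$

Both identities in (4) are immediate.

**1.2. The MT Direction.** As in [14], we use the direction of Monteiro and Tsuchiya [11] with the primal and dual interchanged. It is the Newton direction for $Z^{1/2}XZ^{1/2}=\nu I$, so

$$\Gamma_Z(H,X)=BX+XB^T,\qquad B=Z^{-1/2}V,\qquad VZ^{1/2}+Z^{1/2}V=H. \tag{5}$$

Here $ZB+B^TZ=H$, and $B=I/2$ when $H=Z$. This gives (4).

**1.3. The AHO Direction and the Monteiro–Zhang Family.** A Monteiro–Zhang (MZ) direction [9, 12] is specified by a nonsingular scaling matrix $P$. Put $G=P^TP$. Then

$$\Gamma_Z(H,X)=\mathcal E^{-1}(GXH+HXG),\qquad \mathcal E(U):=GUZ+ZUG. \tag{6}$$

The operator $\mathcal E$ is self-adjoint and positive definite, and $\mathcal E(G^{-1})=2Z$. Hence (4) holds, and the direction is $X$-linear whenever $G$ is a $C^1$ function of $Z$ alone. The choice $G=Z$ gives HKM, and $G=I$ gives the AHO direction [1].

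The AHO direction can fail to exist [17], and sufficient conditions for its existence are studied in [18]. Its weighted paths are well behaved when $XZ+ZX\succ0$; see [10] and, for recent results, [7]. Short-step path following near the central path is polynomial for the whole MZ family [9] and for MT [11].

**1.4. Results.** Call a problem *regular* if it has an interior point and unique, strictly complementary primal and dual optimal solutions. Our main result is the following.

**Theorem 1.** *Let $n\ge2$, and consider affine scaling with an $X$-linear direction on $\mathcal S(n)$.*

*(a) If the direction is HKM, then from every interior point of every problem the gap tends to zero along the trajectory and along some run.*

*(b) For every other direction there are $A,C\succ0$ such that the problem $\min\{C\bullet X: A\bullet X=1,\ X\succeq0\}$ is regular and has a trap.*

Thus the negative results of [14] for MT and AHO extend, on suitable problems, to all step rules simultaneously, and the result for HKM does not. For MT a new example is necessary, because MT and HKM coincide on the example of [14].

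Interchanging the primal and dual gives the same theorem for directions linear in $Z$, with $n(n+1)/2-1$ constraints and with the dual HKM direction as the only exception. This covers MT in its original form $X^{1/2}ZX^{1/2}=\nu I$.

For AHO and related MZ directions we prove two further results. Theorem 11 gives a trap that withstands arbitrary centering. Theorem 12 gives affine-scaling traps arbitrarily near the central path.

Failure regardless of step sizes is known in other settings. Wächter and Biegler [20] proved it for a class of infeasible interior methods on a nonconvex problem, and Cartis [2] for a second-order corrector method in linear programming. Our examples use plain Newton-type directions at feasible points of convex problems.

We take two observations from [14]: the AHO field can point out of the feasible region, while the HKM field is tangent to the boundary, so that straight steps use up the distance to it.

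**1.5. Notation and Organization.** Norms are Euclidean or Frobenius, and open sets are relative to the affine space of the equality constraints. We take $\nu=0$ except in formula (8) and Section 6.

Section 2 describes the problems we use. Section 3 proves Theorem 1(a), and Sections 4 and 5 prove Theorem 1(b). Section 6 treats centering, Section 7 treats initial points near the central path, and Section 8 contains concluding remarks.

## 2. The SDP examples

All our examples have the form

$$\min\{C\bullet X: A\bullet X=b,\ X\succeq0\},\qquad \max\{bu: Z(u):=C-uA\succeq0\}, \tag{7}$$

with $C\succ0$ and $b>0$. We write a primal-dual point as $\xi=(X,u)$.

**Lemma 2.** *If the largest eigenvalue $a_1$ of $C^{-1}A$ is positive and simple, then (7) is regular, and the dual optimum is $u^*=1/a_1>0$.*

*Proof.* Regularity is invariant under congruence, so assume $C=I$ and $A=\operatorname{diag}(a_1,\dots,a_n)$. For large $s$, a positive multiple of $I+se_1e_1^T$ forms an interior point with $u=0$.

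The matrices $X^*=(b/a_1)e_1e_1^T$ and $Z^*=I-A/a_1$ are feasible and complementary, with ranks $1$ and $n-1$. The dual optimum is unique because $b>0$. Complementarity with $Z^*$ and the constraint then determine $X^*$. □

The largest eigenvalue can always be made simple by an arbitrarily small perturbation of $A$.

For (7), system (3) reduces to

$$\Delta X=\nu Z^{-1}-X+\Delta u\,\Gamma_Z(A,X),\qquad q\,\Delta u=b-\nu A\bullet Z^{-1}, \tag{8}$$

where

$$q=q(\xi):=A\bullet\Gamma_Z(A,X).$$

It has a unique solution exactly when $q\ne0$.

The next lemma turns an outward-pointing direction into a trap.

**Lemma 3.** *Let (7) be regular, let $\bar\xi=(\bar X,0)$ be feasible, and let $\bar Xv=0$. Define the linear function $\omega(X,u)=v^TXv$. Let $f_0,f_1$ be vector fields on the interior points near $\bar\xi$, with limits $\bar f_0,\bar f_1$ at $\bar\xi$ such that $\omega(\bar f_j)<0$.*

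*Then every sufficiently small ball about $\bar\xi$ contains a nonempty open set $\mathcal U$ of interior points with the following property. If a sequence of interior points starts in $\mathcal U$, and each increment $\xi^{k+1}-\xi^k$ is a nonnegative combination of $f_0(\xi^k)$ and $f_1(\xi^k)$, then the sequence stays in $\mathcal U$ and has finite length. The same holds for integral curves of $f_0$.*

*Proof.* There is $c>0$ such that $c\|f_j\|\le-\omega(f_j)$ at all interior points within a sufficiently small distance $\rho$ of $\bar\xi$. By the triangle inequality, every permitted step from such a point $\xi$ to $\xi^+$ satisfies

$$c\|\xi^+-\xi\|\le\omega(\xi)-\omega(\xi^+). \tag{9}$$

Let $\mathcal U$ consist of the interior points with $\|\xi-\bar\xi\|+\omega(\xi)/c<\rho$. Since $\omega\ge0$ at feasible points, $\mathcal U$ lies in the ball. It is nonempty because $\omega(\bar\xi)=0$ and interior points are dense in the feasible set.

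By (9), the function defining $\mathcal U$ does not increase in a step. Summing (9) bounds the total length by $\omega(\xi^0)/c$. For curves, integrate instead of summing. □

The gap at $\bar\xi$ is $C\bullet\bar X>0$. So on a small enough ball, $Z\succ0$ and the gap is bounded away from zero.

## 3. The HKM direction

The existence of HKM trajectories is known; see Sim and Zhao [15]. We include the short argument for completeness.

*Proof of Theorem 1(a).* At an interior point the matrix with entries $\operatorname{tr}(A_iXA_jZ^{-1})$ is positive definite. So the direction exists and is smooth. Along a trajectory,

$$\dot X=-X-\tfrac12(Z^{-1}\dot ZX+X\dot ZZ^{-1}),\qquad\text{hence}\qquad \frac{d}{dt}\log(\det X\det Z)=-n .$$

Feasibility gives $(X-X_0)\bullet(Z-Z_0)=0$, and therefore

$$X\bullet Z_0+X_0\bullet Z=(1+e^{-t})\,X_0\bullet Z_0 .$$

Thus $X$ and $Z$ are bounded, and on a bounded time interval they stay in a compact set of interior points. The trajectory therefore exists for all $t\geq 0$, and its gap tends to zero.

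By the convergence of Euler's method on $[0,1]$, for large $N$ we can take $N$ steps of size $1/N$ without leaving the interior. They multiply the gap by $(1-1/N)^N\le e^{-1}$. Repeating this from each new point, with a new $N$, gives the required run. □

## 4. Directions that cross the boundary

Call an $X$-linear direction *tangential* if

$$v^T\Gamma_Z(H,xx^T)\,v=0\qquad\text{for all } Z\succ0,\ H\in\mathcal S(n)\text{ and } x,v \text{ with } x^Tv=0 .$$

HKM and MT are tangential. We will see in Section 6 that AHO is not.

**Theorem 4.** *If an $X$-linear direction is not tangential, then some regular problem (7) with $A\succ0$ and $b=1$ has a trap. Every trajectory starting in this trap converges in finite time to a non-optimal point with $X$ singular.*

*Proof.* There are $C\succ0$, $H$, and orthogonal vectors $x,v$ with $v^T\Gamma_C(H,xx^T)v\ne0$. Changing the sign of $H$ if necessary, assume this number is negative. Put $A=C+\varepsilon H$. By (4), for small $\varepsilon>0$,

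$$A\succ0,\qquad A\bullet\Gamma_C(A,xx^T)>0,\qquad v^T\Gamma_C(A,xx^T)v<0 .$$

Indeed, the second expression tends to $x^TCx$, and the third equals $\varepsilon v^T\Gamma_C(H,xx^T)v$.

Perturb $A$ so that these inequalities persist and Lemma 2 applies. Scale $x$ so that $x^TAx=1$. At $\bar\xi=(xx^T,0)$ we have $q>0$, and (8) gives

$$v^T\Delta X\,v=v^T\Gamma_C(A,xx^T)v\,/\,q<0 .$$

Apply Lemma 3, with $f_0=f_1$ equal to the direction, in a small closed ball on which $q>0$, $Z\succ0$ and the gap is positive. The resulting set is a trap.

A trajectory in it has a finite lifetime, since its gap is proportional to $e^{-t}$ and bounded away from zero. It has finite length, so it converges. If $X$ were nonsingular at the limit, the trajectory could be extended. □

## 5. The MT direction and the other tangential directions

A tangential direction does not point outward, so a different obstruction is needed. This section proves the following.

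**Theorem 5.** *If an $X$-linear direction is tangential and is not HKM, then some regular problem (7) with $A\succ0$ and $b=1$ has a trap. Every trajectory starting in this trap converges in finite time to an interior, hence non-optimal, point.*

We will find an arc of boundary points along which the direction points toward the middle from both ends. Close to this arc, the curvature of the cone forbids a step long enough to jump past an end. It also bounds the sum of the squared step lengths, which prevents a slow drift away from the arc.

The first lemma is the known description of the generators of automorphisms of the semidefinite cone; compare Damm [3].

**Lemma 6.** *A tangential direction has the form $\Gamma_Z(H,X)=BX+XB^T$ for a unique matrix $B=B_Z(H)$. This matrix is linear in $H$ and $C^1$ in $Z$, and*

$$ZB+B^TZ=H. \tag{10}$$

*Proof.* Fix $Z$ and $H$. The polynomial $f(x,v)=v^T\Gamma_Z(H,xx^T)v$ is homogeneous of degree two in each of $x$ and $v$. Dividing by $x^Tv$ as a polynomial in $x_1$ gives

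$$v_1^2f=(x^Tv)Q+R,$$

where $Q,R$ are polynomials and $R$ does not involve $x_1$. When $v_1\ne0$, we can choose $x_1$ to make $x^Tv=0$, and then $f=0$. Hence $R=0$.

Since $n\ge2$, the prime $v_1$ does not divide $x^Tv$, so $v_1^2$ divides $Q$. Comparing degrees gives $f=2(x^Tv)(v^TBx)$ for a unique matrix $B$. This proves the formula for $X=xx^T$, and by linearity for all $X$.

By uniqueness, $B$ is a linear function of the operator $\Gamma_Z(H,\cdot)$, which gives the stated dependence on $H$ and $Z$. Equation (10) is the second identity in (4). □

The next lemma is where HKM is singled out.

**Lemma 7.** *If a tangential direction satisfies $x^THB_Z(H)x\ge0$ for all $Z\succ0$, $H\succ0$ and $x$, then it is HKM.*

*Proof.* Fix $Z$. By (10), we can write $B_Z(H)=Z^{-1}(H/2+\Omega(H))$, where $\Omega(H)$ is skew-symmetric and linear in $H$. We must show that $\Omega=0$.

By continuity, $S=HB_Z(H)+B_Z(H)^TH$ is positive semidefinite for every $H\succeq0$. If $Hx=0$, then $x^TSx=0$, so $Sx=0$. Thus

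$$H\succeq0,\quad Hx=0\quad\Longrightarrow\quad HZ^{-1}\Omega(H)x=0. \tag{11}$$

Write $\Omega_v=\Omega(vv^T)$ for $v\ne0$. Taking $H=vv^T$ in (11) gives $v^TZ^{-1}\Omega_vx=0$ for all $x\perp v$. By skew-symmetry the same holds for $x=Z^{-1}v$. These vectors span $\mathbb R^n$, so

$$\Omega_vZ^{-1}v=0. \tag{12}$$

Now let $w$ be linearly independent of $v$, and take $H=vv^T+ww^T$. By (11), and by (12) applied to $w$,

$$w^TZ^{-1}\Omega_vx=0\qquad\text{for all }x\perp v,w .$$

This equation also holds for $x=Z^{-1}w$ by skew-symmetry, and for $x=Z^{-1}v$ by (12). Since $Z\succ0$, these vectors again span $\mathbb R^n$. Hence $\Omega_vZ^{-1}w=0$.

It follows that $\Omega_v=0$ for every $v$, and so $\Omega=0$. □

From now on, the direction is tangential and is not HKM. By Lemma 7 there are $A,C\succ0$ and $x_0$ with

$$x_0^TA\,B_C(A)\,x_0<0. \tag{13}$$

After a small perturbation of $A$, Lemma 2 applies. We use problem (7) with these data and $b=1$.

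For $u<u^*$, put $B(u)=B_{Z(u)}(A)$ and define $\Phi(u)$ by

$$\Phi'=B\Phi,\qquad\Phi(0)=I .$$

Then $\Phi$ is invertible and of class $C^2$. By (10), $(\Phi^TZ\Phi)'=\Phi^T(B^TZ-A+ZB)\Phi=0$, so

$$\Phi(u)^TZ(u)\Phi(u)=C. \tag{14}$$

Define

$$x(u)=\Phi(u)x_0,\qquad h(u)=x(u)^TAx(u)>0,\qquad \bar\xi(u)=\left(\frac{x(u)x(u)^T}{h(u)},\,u\right).$$

The points $\bar\xi(u)$ are feasible. Since $h'=2x^TABx$, we have $q(\bar\xi(u))=h'(u)/h(u)$.

**Lemma 8.** *There is $a<0$ such that $h'(a)>0>h'(0)$, and $x(u)$ and $B(u)x(u)$ are linearly independent for all $u\in[a,0]$.*

*Proof.* The inequality $h'(0)<0$ is (13). For $u<0$ we have $Z(u)\succeq|u|A$, so (14) gives $|u|h(u)\le x_0^TCx_0$. Thus $h(u)\to0$ as $u\to-\infty$, and $h'$ is positive at some negative $u$. Let $a_0=\sup\{u<0:h'(u)>0\}$. Then $a_0<0$, and $h'\le0$ on $[a_0,0]$.

Suppose that $Bx=\beta x$ at some $u$. Then (10) gives $2\beta\,x^TZx=h>0$, so $h'=2\beta h>0$. Hence $x$ and $Bx$ are independent on $[a_0,0]$, and by continuity on a slightly larger interval. Choose $a<a_0$ in that interval with $h'(a)>0$. □

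We call $\{\bar\xi(u):a\le u\le0\}$ *the arc*. It is a compact subset of the open set

$$\mathcal O=\{(X,u):A\bullet X=1,\ u<u^*,\ X\bullet Z(u)>0\},$$

in which $X$ need not be semidefinite. On $\mathcal O$ define the vector field

$$W(X,u)=(BX+XB^T-qX,\ 1).$$

By (8), the search direction is $W/q$. So every step of a run has the form

$$\xi^+=\xi+\delta W(\xi),\qquad \delta=\alpha/q(\xi),\quad \alpha\geq 0. \tag{15}$$

We follow a run by means of two $C^2$ functions on $\mathcal O$:

$$J(\xi)=\frac{\Phi^{-1}X\Phi^{-T}}{X\bullet Z},\qquad F(\xi)=1-\frac{\operatorname{tr}\big((XZ)^2\big)}{(X\bullet Z)^2}.$$

On the arc, $J$ has the constant value $J_0=x_0x_0^T/(x_0^TCx_0)$, and $F=0$. At interior points $F>0$, because $XZ$ has $n\ge2$ positive eigenvalues. The pair $(J,u)$ determines the point through

$$X=\frac{\Phi J\Phi^T}{A\bullet(\Phi J\Phi^T)}. \tag{16}$$

**Lemma 9.** *There are a neighborhood $\mathcal N\subset\mathcal O$ of the arc and constants $c,K,\delta_0>0$ such that, for $\xi=(X,u)\in\mathcal N$ and $|\delta|\le\delta_0$, the point $\xi_\delta=\xi+\delta W(\xi)$ lies in $\mathcal O$ and*

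$$\|J(\xi_\delta)-J(\xi)\|\le K\delta^2,\qquad F(\xi_\delta)\le F(\xi)-c\delta^2. \tag{17}$$

*Moreover, on $\mathcal N$,*

$$q>0\ \text{ if } u\le a+\delta_0,\qquad q<0\ \text{ if } u\ge-\delta_0. \tag{18}$$

*Proof.* Put $Y=\Phi^{-1}X\Phi^{-T}$. Since $(\Phi^{-1})'=-\Phi^{-1}B$, the derivative of $Y$ along $W$ is $-qY$. By (14), $XZ=\Phi YC\Phi^{-1}$, so

$$J=\frac{Y}{C\bullet Y},\qquad F=1-\operatorname{tr}\big((JC)^2\big).$$

Hence the derivatives of $J$ and $F$ along $W$ vanish throughout $\mathcal O$. Taylor's theorem and the compactness of the arc give the first inequality in (17).

For the second, first take $\xi=(yy^T,u)$ on the arc, and let $R$ be the $n\times2$ matrix with columns $y$ and $B(u)y$. The matrix part of $\xi_\delta$ is

$$X_\delta=RM_\delta R^T,\qquad M_\delta=\begin{pmatrix}1-\delta q&\delta\\ \delta&0\end{pmatrix}.$$

Put $S_\delta=R^TZ(u+\delta)R$. The matrices $X_\delta Z(u+\delta)$ and $M_\delta S_\delta$ have the same nonzero eigenvalues. Every $2\times2$ matrix $M$ satisfies $(\operatorname{tr}M)^2-\operatorname{tr}(M^2)=2\det M$. Therefore

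$$F(\xi_\delta)=-\frac{2\delta^2\det S_\delta}{\big(X_\delta\bullet Z(u+\delta)\big)^2}.$$

By Lemma 8, $\det S_0>0$. So $\partial_\delta^2F(\xi_\delta)<0$ at $\delta=0$ for every $\xi$ on the arc.

This second derivative is jointly continuous in $(\xi,\delta)$. By compactness, there is $c>0$ such that it is at most $-2c$ for all $\xi$ near the arc and all small $|\delta|$. The first derivative vanishes at $\delta=0$, so the second inequality in (17) follows.

Finally, $q$ is positive at $\bar\xi(a)$ and negative at $\bar\xi(0)$. Shrinking $\delta_0$, and then $\mathcal N$, gives (18). □

Define

$$L=\|J-J_0\|+\frac KcF,\qquad \mathcal T=\{\xi\text{ interior}: a<u<0,\ L(\xi)<\eta\}.$$

Here $\eta>0$ is chosen so small that $\eta\le K\delta_0^2$ and $\mathcal T\subset\mathcal N$. The inclusion can be achieved by (16), because $\|J-J_0\|<\eta$ on $\mathcal T$. The set $\mathcal T$ is open. For each $u\in(a,0)$, it contains all interior points sufficiently close to $\bar\xi(u)$.

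**Lemma 10.** *No run leaves $\mathcal T$.*

*Proof.* Let $\xi\in\mathcal T$, and let the point $\xi^+$ in (15) be interior. We have $F(\xi)<c\eta/K\le c\delta_0^2$.

Suppose that $|\delta|\ge\delta_0$. By convexity, the point obtained by shortening the step to $|\delta|=\delta_0$ is interior. But (17) makes $F$ negative there, which is impossible. Hence $|\delta|<\delta_0$, and (17) gives

$$L(\xi^+)\le L(\xi)+K\delta^2-K\delta^2<\eta .$$

It remains to check that $a<u^+<0$, where $u^+=u+\delta$. If $\delta>0$, then $q(\xi)>0$, so (18) gives $u<-\delta_0$ and hence $u^+<0$. If $\delta<0$, then $q(\xi)<0$, so (18) gives $u>a+\delta_0$ and hence $u^+>a$. □

*Proof of Theorem 5.* The set $\mathcal U=\{\xi\in\mathcal T:q(\xi)\ne0\}$ is open, and it is nonempty by (18). On $\mathcal T$ the gap satisfies

$$X\bullet Z=C\bullet X-u\ge u^*-u>u^*>0 .$$

By Lemma 10, this bound holds along every run from $\mathcal U$.

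Along a trajectory from $\mathcal U$, the functions $J$ and $F$ are constant, and $\dot u=1/q$ has constant sign. By (18), $u$ cannot approach $0$ while increasing, or $a$ while decreasing. So the trajectory stays in $\mathcal T$, and $\mathcal U$ is a trap.

The bound on the gap makes the lifetime of the trajectory finite. The monotone function $u$ has a limit in $[a,0]$. Since $J\succ0$ is constant, (16) shows that $X$ converges to a positive definite matrix. The limit is thus an interior point, at which $q=0$ by maximality. □

Theorems 4 and 5 together prove Theorem 1(b).

**Remark.** The MT direction differs from HKM for every $n\geq2$. Equality would require $V=Z^{-1/2}H/2$ in (5), and this matrix is symmetric only if $H$ commutes with $Z$. For an explicit MT example, take

$$C=\begin{pmatrix}1&0\\0&4\end{pmatrix},\qquad A=\begin{pmatrix}2&3\\3&5\end{pmatrix},\qquad x_0=\begin{pmatrix}3\\-2\end{pmatrix},\qquad B_C(A)=\begin{pmatrix}1&1\\ 1/2&5/8\end{pmatrix}.$$

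Then $Ax_0=(0,-1)^T$ and $B_C(A)x_0=(1,1/4)^T$, so the left side of (13) is $-1/4$. Lemma 2 applies without perturbation.

## 6. The AHO direction with centering

A *centered run* is defined like a run, except that each step may use its own $\nu_k\ge0$ in (3). Centered runs include affine scaling, path following, pure centering, and any alternation of these.

In the next theorem the MZ scaling may depend on both $X$ and $Z$. Formulas (6) and (8) remain valid with $G=G(X,Z)$.

**Theorem 11.** *Let an MZ scaling $G(X,Z)$ have a limit $\bar G\succ0$ at a pair $(\bar X,C)$ with $\bar X\succeq0$ and $C\succ0$. Suppose that some vector $v$ satisfies*

$$\bar Xv=0,\qquad \bar X\bar GC^{-1}v\ne0. \tag{19}$$

*Then some regular problem (7) has a nonempty open set of interior points from which every centered run converges, with its gap bounded below by a fixed positive constant. The direction exists at every point of every such run.*

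*The hypothesis holds whenever $G$ is a continuous function of $Z$ alone and the direction is not HKM. In particular, it holds for AHO.*

*Proof.* Let $\mathcal E(U)=\bar GUC+CU\bar G$ and $D(H)=\mathcal E^{-1}(\bar G\bar XH+H\bar X\bar G)$. Then

$$D(C)=\bar X,\qquad D(vv^T)=0 .$$

The matrix $T=\bar GC^{-1}$ has positive eigenvalues, and $U=D(\bar G)$ solves $T^TU+UT=2T^T\bar XT$. The integral formula for this Lyapunov equation gives

$$v^TD(\bar G)v=2\int_0^\infty\big\|\bar X^{1/2}Te^{-tT}v\big\|^2\,dt>0, \tag{20}$$

since by (19) the integrand is positive at $t=0$.

For $\varepsilon>0$ put

$$H=C+\varepsilon\bar G,\qquad \ell=v^TD(H)v,\qquad s=H\bullet D(H),\qquad \zeta=v^TC^{-1}v>0 .$$

By (20), $\ell=\varepsilon\,v^TD(\bar G)v>0$. As $\varepsilon\to0$, we have $\ell\to0$ and $s\to C\bullet\bar X>0$. Fix $\varepsilon$ so small that

$$\zeta s-\ell\,H\bullet C^{-1}>0 .$$

Choose $\tau>s/\ell$, and set

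$$A=H-\tau vv^T,\qquad b=A\bullet\bar X=H\bullet\bar X>0 .$$

Then $D(A)=D(H)$. So the limit of $q$ at $\bar\xi=(\bar X,0)$ is $s-\tau\ell<0$. By (8), the limiting direction satisfies

$$v^T\Delta X\,v=\nu\zeta+\frac{\ell\,(b-\nu H\bullet C^{-1}+\nu\tau\zeta)}{s-\tau\ell}=\frac{\ell b+\nu\,(\zeta s-\ell\,H\bullet C^{-1})}{s-\tau\ell}. \tag{21}$$

Both the constant term and the coefficient of $\nu$ are negative.

These signs, and those of $q$ and $b=A\bullet\bar X$, persist under small perturbations of $A$. Since $b>0$, the matrix $C^{-1}A$ has a positive eigenvalue. So by Lemma 2 we may assume that the problem is regular. Write the direction as $f_0+\nu f_1$ and apply Lemma 3 in a ball where $q<0$. This proves the first assertion.

Now let $G$ be a continuous function of $Z$. If $G(Z)$ is a multiple of $Z$ for every $Z$, then (6) is HKM. Otherwise $G(C)C^{-1}$ is not a scalar matrix for some $C\succ0$, so some unit vector $v$ is not an eigenvector of it. Then $\bar X=I-vv^T$ satisfies (19). □

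Inequality (20) also shows that an $X$-linear direction with MZ scaling $G(Z)$ is tangential only if it is HKM.

**Remark.** An explicit AHO example is

$$C=\begin{pmatrix}1&0\\0&3\end{pmatrix},\quad A=\begin{pmatrix}-4&5\\5&-4\end{pmatrix},\quad b=2,\quad \bar X=\begin{pmatrix}1&1\\1&1\end{pmatrix},\quad v=\begin{pmatrix}1\\-1\end{pmatrix}.$$

It is regular because $\det A<0$. At $(\bar X,0)$ we find

$$D(A)=\begin{pmatrix}1&1/2\\1/2&1/3\end{pmatrix},\qquad q=-\tfrac13,\qquad \Delta u=-6-16\nu,\qquad v^T\Delta X\,v=-2-4\nu .$$

So increasing the centering parameter only pushes the iterate toward the boundary faster.

## 7. The AHO direction near the central path

The traps above lie far from the central path. For centered runs some distance is unavoidable, since short-step path following converges for every MZ direction [9]. For affine scaling it is not.

With $\mu=X\bullet Z/n$, the Frobenius neighborhood of width $\beta$ consists of the interior points satisfying $\|Z^{1/2}XZ^{1/2}-\mu I\|<\beta\mu$. We consider the scalings $G=Z^p$ for real $p$, which include AHO ($p=0$) and HKM ($p=1$), on the problem

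$$\text{minimize } X_{11}+X_{22}\quad\text{subject to } X_{11}=1,\quad X\in\mathcal S(2),\ X\succeq0. \tag{22}$$

It is regular by Lemma 2. Its interior points are

$$X=\begin{pmatrix}1&y\\y&x\end{pmatrix},\qquad Z=\begin{pmatrix}z&0\\0&1\end{pmatrix},\qquad x>y^2,\quad z=1-u>0,$$

and the gap is $x+z$.

**Theorem 12.** *On problem (22), the affine-scaling direction with $G=Z^p$ exists at every interior point. If $p\ne1$, every Frobenius neighborhood of the central path contains a trap. More precisely:*

*(a) If $p<1$, the interior points with $z>1$ and $y^2>4^{1/(1-p)}\,x/z$ form a trap.*

*(b) If $p>1$, every interior point with $y\ne0$ lies in a trap.*

*Proof.* With $A=e_1e_1^T$, formula (6) gives

$$\Gamma_Z(A,X)=\begin{pmatrix}1/z& y/(z^p+z)\\ y/(z^p+z)&0\end{pmatrix},\qquad q=1/z>0 .$$

Put $r=p-1$ and $\theta=z^r/(1+z^r)$. By (8), a step is

$$x^+=(1-\alpha)x,\qquad z^+=(1-\alpha)z,\qquad y^+=(1-\alpha\theta)y,$$

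where $0\le\alpha<1$. In particular, $x/z$ is constant.

For $r\ne0$ let $\varphi(z)=(1+z^r)^{1/r}$. Then $z\varphi'/\varphi=\theta$. So $y/\varphi(z)$ is constant along trajectories, and a discrete step satisfies

$$y^+=\frac{y}{\varphi(z)}\Big(\varphi(z)+\varphi'(z)(z^+-z)\Big). \tag{23}$$

(a) Let $r<0$. Then $0<\varphi<1$. Also $\varphi'(z)=(1+z^{-r})^{(1-r)/r}$ is decreasing, so $\varphi$ is concave. By (23), $|y|/\varphi(z)$ never decreases. Hence $|y|\ge|y_0|\varphi(z)$ along every run and trajectory.

Suppose that one of them reaches $z=1$ from a point of the stated set. At that point,

$$y^2\ge4^{1/r}y_0^2>x_0/z_0=x,$$

which contradicts feasibility. Nor can a run jump over $z=1$, since by convexity the step could be shortened to end at an interior point with $z=1$. Thus $z>1$ throughout, and the gap exceeds $1$.

(b) Let $r>0$, and put $r_1=\min(r,1)$. Using $1-(1-\alpha)^r\ge r_1\alpha$, we obtain

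$$-\log(1-\alpha\theta)\le\frac{\alpha\theta}{1-\theta}=\alpha z^r\le\frac{z^r-(z^+)^r}{r_1}.$$

Summing over a run gives $|y|\ge|y_0|\exp(-z_0^r/r_1)$. Along a trajectory, $|y|\ge|y_0|/\varphi(z_0)$ because $\varphi\geq1$. Both bounds are locally uniform in the initial point, and the gap exceeds $y^2$. This proves (b).

Finally, when $x=z$ we have $\mu=z$ and

$$\|Z^{1/2}XZ^{1/2}-\mu I\|/\mu=\sqrt2\,|y|/\sqrt z .$$

In case (a), fix $y>2^{1/(1-p)}$ and let $x=z\to\infty$. In case (b), fix $x=z$ and let $y\downarrow0$. In both cases the ratio tends to zero. Since a nonempty open subset of a trap is a trap, the proof is complete. □

For example, start AHO affine scaling at $x=z=10^6$ and $y=3$. The eigenvalues of $XZ$ differ from their mean by $0.3\%$, yet no choice of step sizes brings the gap down to $1$. In case (a), the initial gap in our construction grows as the neighborhood narrows. In case (b), almost every initial point fails, however close $p$ is to $1$.

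## 8. Concluding Remarks

The three failures found in [14] are of two kinds. For HKM, sufficiently short steps always remove the failure. For MT, AHO and every other $X$-linear direction, there are problems on which the direction itself is at fault. No line search or merit function can make affine scaling with such a direction globally convergent, even on the SDP form of a generalized eigenvalue problem. For the MZ directions of Theorem 11, no rule for the centering parameter can do so either.

Our results concern feasible iterates and a nonnegative step size common to the primal and dual. They do not cover separate step sizes or second-order correctors. For MT we have excluded all step rules only in affine scaling. We leave open whether MT has a trap that also withstands arbitrary centering.
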